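\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bR}{\bm R}
\newcommand{\bU}{\bm U}
\newcommand{\bD}{\bm D}
\newcommand{\bO}{\bm O}
\newcommand{\bI}{\bm I}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\be}{\bm e}
\newcommand{\T}{\mathsf{T}}
\newcommand{\loss}{\mathsf{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{The Minimax Order of the Coding Loss of Fixed Transforms for Autoregressive and Stationary Windows}
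\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transform chosen without knowledge of the spectrum loses coding gain against the Karhunen-Lo\`eve transform. This paper determines the smallest possible worst-case loss, up to absolute constant factors. The loss on a window of length $M$ is $M$ times the logarithm of the coding-gain ratio. For real AR or ARMA sources of orders at most $p$, where $p\ge2$, with spectral dynamic range at most $K$, the minimax loss has the order $p\log^2\!K\,\log(1+\min\{K,M/(p\log K)\})$ whenever $M$ and $K$ exceed absolute constants. On long windows this is $p\log^3\!K$, while each of the sixteen cosine and sine transforms loses at least a constant times $pK^{1/5}$ in the worst case. The law also has a form without a model. Over all stationary Gaussian sources whose past and future share at most $E/2$ nats of information, the minimax loss has the order $E^3$, for $E$ large and $M\ge e^E$. The lower bounds hold for every invertible real transform. The upper bounds are attained by an orthogonal transform that is applied in $O(M\log M)$ operations and depends only on $M$ and on the bound $K$ or $E$. The price of not knowing that bound is given by an exact test. For $b\ge1$ doubling, with $b(x)/x$ nondecreasing, one sequence of orthogonal transforms has loss $O(E^2b(E))$ for all $M$ and all $E\ge1$ if and only if $\sum_j1/b(j)$ converges. The constants are not optimized.
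\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{ransform} coders replace the Karhunen-Lo\`eve transform (KLT), which depends on the source, by a fixed basis, most often the discrete cosine transform (DCT)~\cite{ahmed,goyal}. Two classical results support the replacement. The DCT is the limit of the first-order Markov KLT as the pole tends to one~\cite{clarke}, and for each fixed, sufficiently regular spectrum the Fourier, cosine and sine transforms approach the performance per sample of the KLT as the window grows~\cite{pearl,pearlman,yemini,unser}. Thornton~\cite{thornton} recently made the comparison exact for a finite autoregressive window of any order, by expressing the coding-gain loss of the DCT through a boundary matrix of low rank. That paper and those of Reznik~\cite{reznik1,reznik2} also give fast factorizations of the KLT itself when the model is known.

The measurements in~\cite{thornton} show where fixed transforms fail. As a pair of complex poles approaches the unit circle, the coding gain relative to the KLT falls for every class of transforms tried there. It is natural to ask whether the fault lies with those classes or with the use of a fixed transform as such. We know of no earlier answer to the following questions: how small the loss of one transform can be over all autoregressive sources of a given order, whether a fast transform reaches that limit, and whether one transform can do so for all sources at once. This paper answers them up to constant factors, for orders $p\ge2$ and for window lengths and dynamic ranges above absolute constants.

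The first group of results is the minimax law (Theorem~\ref{thm:minimax}). For AR or ARMA sources of orders at most $p$ and dynamic range at most $K$, the best fixed transform of length $M$ has worst-case loss of the order
\begin{equation}\label{eq:law}
p\,\log^2\!K\;\log\Bigl(1+\min\Bigl\{K,\frac{M}{p\log K}\Bigr\}\Bigr).
\end{equation}
The quantity that governs the loss is the mutual information $E/2$ between the past and the future of the source. With a large bound on $E$ as the only assumption, the minimax loss on windows of length $M\ge e^E$ has the order $E^3$. The worst-case loss of the trigonometric transforms on the same windows is at least exponential in $E$. For second-order sources with poles of modulus up to $1-1/M$, they lose a constant number of bits per sample, whereas a total of $O(\log^3\!M)$ bits per window is achievable (Corollary~\ref{cor:flat}).

The second group of results supplies the two sides of the law. The lower bound rests on an uncertainty inequality for a single vector: the geometric mean of its variance over resonances of all frequencies is at least a diagonal quadratic form that is large near the end of the window (Proposition~\ref{prop:diagonal}). Hadamard's inequality turns this into a bound for every invertible transform. The upper bound uses a local cosine basis~\cite{princen,malvar,coifman} on blocks that shrink geometrically toward both ends. Israel~\cite{israel} used bases on this partition to count eigenvalues of time-frequency localization operators. Local cosines serve as approximate Karhunen-Lo\`eve bases in~\cite{mallat}, and their windows are optimized for the compression of sinusoids in~\cite{matviyenko}. The smooth windows used in~\cite{israel} lose a factor that grows with the dynamic range. We remove that factor by replacing the rotation of two mirrored samples with a rotation of three samples (Lemma~\ref{lem:path}).

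The third result concerns orthogonal transforms that, like the DCT, depend on the window length alone. Theorem~\ref{thm:test} decides, for every regular growth rate, whether such a transform can keep the loss below that rate for all $E\ge1$. The rate $E^3\log^2(eE)$ is attained by a fast transform. The rates $E^3$ and $E^3\log(eE)$ are not attained by any.

\section{Setting}\label{sec:setting}

Let $S$ be the spectral density of a real stationary process, and let $f=\log S$ have Fourier coefficients $c_j$. Logarithms are natural. The two parameters of a source are
\[
E(S)=\sum_{j\ge1}j\,c_j^2,\qquad K(S)=\frac{\operatorname{ess\,sup}S}{\operatorname{ess\,inf}S}.
\]
We always assume $E(S)<\infty$, and the dynamic range $K(S)$ may be infinite. For a Gaussian process, $E(S)/2$ is the mutual information between past and future~\cite{lixie}. The class $\cS(E,K)$ consists of the spectra with $E(S)\le E$ and $K(S)\le K$. The classes $\mathrm{AR}(p,K)\subset\mathrm{ARMA}(p,K)$ consist of the AR and ARMA spectra with all orders at most $p$ and $K(S)\le K<\infty$.

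A window $\bm x$ of length $M$ has Toeplitz covariance $\bR$. A \emph{transform} is an invertible real $M\times M$ matrix $\bU$ with columns $\bu_k$ of unit norm, and its coefficients are $\bu_k^\T\bm x$. Its \emph{loss} is
\begin{equation}\label{eq:loss}
\loss(\bU,S)=\sum_k\log(\bu_k^\T\bR\bu_k)-\log\det(\bU^\T\bR\bU)\ \ge0.
\end{equation}
The normalization of the columns does not affect~\eqref{eq:loss}. For a Gaussian window, $\loss/2$ is the sum of the entropies of the coefficients less their joint entropy. For orthogonal $\bU$, $\loss=M\log(\mathsf G_{\mathrm{KLT}}/\mathsf G(\bU))$, where $\mathsf G$ is the coding gain, so this is the ratio studied in~\cite[Thm.~3]{thornton}. In that case $\loss/2$ is also the excess rate over the KLT at high resolution, in nats per window~\cite{goyal}. Only the transform is fixed, and the bit allocation follows the source. The minimax loss of a class $\mathcal C$ is
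\[
\loss^*(M,\mathcal C)=\inf_{\bU}\sup_{S\in\mathcal C}\loss(\bU,S).
\]

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless a dependence is stated, and $\avg$ is the mean with respect to Lebesgue measure. For a unit vector $\bu_k$ put $\hat u_k(z)=\sum_tu_k(t)z^t$, and let $\mu_k$ be the probability measure on $[0,\pi]$ with density $\rho_k(\omega)=|\hat u_k(e^{i\omega})|^2/\pi$. Then $\bu_k^\T\bR\bu_k=\int e^f\,d\mu_k$. Define the Jensen gap of a probability measure $\mu$ on $[0,\pi]$, and a measure $\sigma$ on $[0,\pi]^2$, by
\[
\gap(\mu)=\log\int e^f\,d\mu-\int f\,d\mu,\qquad d\sigma=\frac{(f(x)-f(y))^2}{(x-y)^2}\,dx\,dy.
\]
The gap is nonnegative and concave in $\mu$. Its analogue for Poisson kernels is the entropy function of Bessonov and Denisov~\cite{bessonov}.

\begin{lemma}\label{lem:basic}
(a) For orthogonal $\bU$, $\ \sum_k\gap(\mu_k)-E(S)\le\loss(\bU,S)\le\sum_k\gap(\mu_k)$.
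(b) $\sigma([0,\pi]^2)\asymp E(S)$.
(c) $\mathrm{ARMA}(p,K)\subset\cS(p\log K,K)$.
\end{lemma}

\begin{proof}
(a) By the strong Szeg\H{o} theorem in Ibragimov's form, $e^{-Mc_0}\det\bR$ is nondecreasing in $M$, is at least one, and tends to $e^{E(S)}$~\cite[Ch.~6]{simon}. Hence
\begin{equation}\label{eq:szego}
Mc_0\le\log\det\bR\le Mc_0+E(S).
\end{equation}
Orthogonality gives $\sum_k\rho_k=M/\pi$, so $\sum_k\int f\,d\mu_k=Mc_0$, and (a) follows.

(b) Parseval's identity gives Douglas's formula
\[
2E(S)=\frac1{4\pi^2}\iint_{[-\pi,\pi]^2}\frac{(f(x)-f(y))^2}{|e^{ix}-e^{iy}|^2}\,dx\,dy.
\]
The function $f$ is even, and for $x,y\in[0,\pi]$ we have $|e^{ix}-e^{\pm iy}|\ge2|x-y|/\pi$ and $|e^{ix}-e^{iy}|\le|x-y|$.

(c) Write $S=|g|^2$ on the circle, with $g$ rational of degree at most $p$, $g(0)>0$, and no zero or pole in the closed disk. Then $\log g=c_0/2+\sum_{j\ge1}c_jz^j$, so $\pi E(S)$ is the area integral of $|g'/g|^2$ over the disk. By the maximum principle $g$ maps the disk into an annulus whose radii have ratio $\sqrt K$. Unless it is constant, it takes each value at most $p$ times. The area integral of $|w|^{-2}$ over that annulus is $\pi\log K$.
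\end{proof}

\section{A Lower Bound for Every Transform}\label{sec:lower}

The hard sources are resonances of unknown frequency. For $0<r<1$, $0\le\theta<2\pi$ and an integer $m\ge1$ let
\[
S_\theta(\omega)=\bigl|1-2r\cos\theta\,e^{i\omega}+r^2e^{2i\omega}\bigr|^{-2},\qquad S_{\theta,m}(\omega)=S_\theta(m\omega).
\]
The spectrum $S_{\theta,m}$ is autoregressive of order $2m$. It interleaves $m$ uncorrelated copies of the resonant AR(2) process, as in~\cite[Thm.~4(c)]{thornton}. We describe the pole radius by
\[
A=\frac{r^2}{4(1-r^2)},\qquad\lambda=\log A.
\]
The Fourier coefficients of $\log S_\theta$ are $c_0=0$ and $c_j=2r^j\cos(j\theta)/j$. So $E(S_{\theta,m})\le4m\log(1+4A)$, and $K(S_{\theta,m})\le((1+r)/(1-r))^4\le(4+16A)^4$. With~\eqref{eq:szego} this gives, for $\lambda\ge12$,
\begin{equation}\label{eq:family}
\log\det\bR\le E(S_{\theta,m})\le5m\lambda,\qquad K(S_{\theta,m})\le e^{5\lambda}.
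\end{equation}

Pad a unit vector $\bu$ with zeros and cut it into pieces $\bv_j=(u(mj),\dots,u(mj+m-1))^\T$, $j\ge0$. Put $V(z)=\sum_j\bv_jz^j$. Since the phases are uncorrelated, the variance of $\bu^\T\bm x$ under $S_{\theta,m}$ is
\[
\chi(\theta)=\int_{-\pi}^{\pi}S_\theta(\omega)\norm{V(e^{i\omega})}^2\,\frac{d\omega}{2\pi}.
\]
Let $\cJ=\avg_\theta\log\chi(\theta)$.

\begin{lemma}\label{lem:pointwise}
$A\norm{\bv_0}^2\le e^{\cJ}-1$, and for $|z|=1-y$ with $0<y\le1$,
\begin{equation}\label{eq:pointwise}
\norm{V(z)}^2\le\frac{e^{2\cJ/y}-1}{A\,y^4}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{The measure of the second kind.} The probability measure $d\mu=\norm{V(e^{i\omega})}^2d\omega/2\pi$ on the circle is even. Put
\[
F(z)=\int\frac{e^{i\omega}+z}{e^{i\omega}-z}\,d\mu=(1-z^2)H(z),\qquad H(z)=\int\frac{d\mu}{1-2z\cos\omega+z^2}.
\]
The polynomial $F$ has positive real part in the disk, $F(0)=1$, and $\operatorname{Re}F=\norm V^2$ on the circle. So $H$ has no zero in the disk, $H(0)=1$ and $|H(z)|\le(1-|z|)^{-2}$. By Herglotz's theorem $1/F$ has the same representation as $F$, with an even probability measure $\nu$ in place of $\mu$. The absolutely continuous part of $\nu$ is $(\norm V^2/|F|^2)\,d\omega/2\pi$.

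\emph{An identity for the variance.} Let $\zeta=re^{i\theta}$ be nonreal and $w=(\zeta+1/\zeta)/2$. Then
\[
S_\theta(\omega)=|1-2\zeta\cos\omega+\zeta^2|^{-2}=\frac1{4r^2|w-\cos\omega|^2}.
\]
Put $g=\int d\mu/(w-\cos\omega)=2\zeta H(\zeta)$. Since $w^2-1=((1-\zeta^2)/2\zeta)^2$, the representation of $1/F$ reads
\[
\frac1g=(w^2-1)\int\frac{d\nu}{w-\cos\omega}=\int(w+\cos\omega)\,d\nu-\int\frac{\sin^2\omega\,d\nu}{w-\cos\omega}.
\]
Take imaginary parts and divide by $\operatorname{Im}w$. The left side becomes $\chi(\theta)/|H(\zeta)|^2$, so
\[
\frac{\chi(\theta)}{|H(\zeta)|^2}=1+r^2\int|1-e^{2i\omega}|^2S_\theta\,d\nu\ \ge\ 1+r^2\int S_\theta\,\norm{V/H}^2\,\frac{d\omega}{2\pi}.
\]

\emph{The average over the resonance.} With $P_r$ the Poisson kernel,
\[
r^2S_\theta(\omega)\ge\frac{r^2}{4|1-re^{i(\omega-\theta)}|^2}=A\,P_r(\omega-\theta).
\]
The mean of $\log|H(re^{i\theta})|$ is zero. Taking logarithms, averaging in $\theta$ and using the concavity of the logarithm therefore gives
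\[
\cJ\ge\int\log\bigl(1+A\norm{V/H}^2\bigr)\frac{d\omega}{2\pi}.
\]
The rational function $V/H$ has square-integrable boundary values, so it is analytic on the closed disk. The integrand is the logarithm of the squared norm of the analytic vector $(1,\sqrt A\,V/H)$, hence nonnegative and subharmonic. It is thus at most $\cJ$ at the origin. On $|z|=1-y$ it is at most $2\cJ/y$, because the Poisson kernel is at most $2/y$ there. The bounds on $H$ finish the proof.
\end{proof}

The passage from $\mu$ to $\sin^2\omega\,d\nu$ is the classical removal of the first recurrence coefficient of a measure~\cite{simon}. Its use here is that~\eqref{eq:pointwise} remains informative as $\cJ\to0$, which makes the next inequality hold for vectors of every length.

\begin{proposition}\label{prop:diagonal}
Let $\lambda\ge32$ and $T=\lfloor e^{\lambda/20}\rfloor$. Put $D_j=\exp\bigl(\lambda^2/(512(j+\lambda))\bigr)$ for $j<T$ and $D_j=1$ for $j\ge T$. Then every unit vector satisfies
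\[
\sum_jD_j\norm{\bv_j}^2\le e^{\cJ}.
\]
\end{proposition}

\begin{proof}
By~\eqref{eq:pointwise}, $\cJ>0$. Since $D_j\le e^{\lambda/512}$, we may assume $\cJ<\lambda/512$. Call $j$ early if $D_j>e^{\cJ/2}$. An early index satisfies $j<T$ and $j<\lambda^2/(256\cJ)$. Take $y=\max\{1/T,8\cJ/\lambda\}\le\frac12$. For early $j$ we have $jy\le\lambda/32$, and so $(1-y)^{-2j}\le e^{4jy}\le e^{\lambda/8}$. Also $e^{2\cJ/y}-1\le(2\cJ/y)e^{\lambda/4}$ and $y^{-5}\le e^{\lambda/4}$. Parseval's identity on $|z|=1-y$ and~\eqref{eq:pointwise} give
\[
\sum_{j\text{ early}}\norm{\bv_j}^2\le e^{\lambda/8}\cdot2\cJ\,e^{\lambda/4}e^{\lambda/4}e^{-\lambda}=2\cJ e^{-3\lambda/8}.
\]
Therefore $\sum_jD_j\norm{\bv_j}^2\le e^{\cJ/2}+2\cJ e^{\lambda/512-3\lambda/8}\le e^{\cJ/2}+\cJ/2\le e^{\cJ}$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\lambda\ge32$, $1\le m\le M$ and $n=\min\{\lfloor M/m\rfloor,T\}$. Every transform $\bU$, orthogonal or not, satisfies
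\begin{equation}\label{eq:lower}
\avg_\theta\loss(\bU,S_{\theta,m})\ge m\Bigl(\frac{\lambda^2}{512}\log\Bigl(1+\frac n\lambda\Bigr)-5\lambda\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Let $\bD$ be diagonal with entries $D_{\lfloor t/m\rfloor}$, $0\le t<M$. By Proposition~\ref{prop:diagonal} and Hadamard's inequality,
\[
\avg_\theta\sum_k\log(\bu_k^\T\bR\bu_k)\ge\sum_k\log(\bu_k^\T\bD\bu_k)\ge\log\det(\bU^\T\bD\bU).
\]
The determinant of $\bU$ cancels in~\eqref{eq:loss}, so the average loss is at least $\log\det\bD-\avg_\theta\log\det\bR$. Now use~\eqref{eq:family} and $\sum_{j<n}(j+\lambda)^{-1}\ge\log(1+n/\lambda)$.
\end{proof}

\section{A Fast Transform from Rotations of Three Samples}\label{sec:fast}

\subsection{The Rotation Path}

A \emph{path} is a $C^2$ map $\bO:[0,1]\to SO(3)$ with
\[
\bO(0)=\begin{bmatrix}1/\sqrt2&-1/\sqrt2&0\\1/\sqrt2&1/\sqrt2&0\\0&0&1\end{bmatrix},\qquad\bO(1)=\bI.
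\]
It has \emph{bandwidth $B$ at level $\gamma$} if
\begin{equation}\label{eq:band}
\Bigl\lVert\int_0^1\bO'(s)e^{-i\xi s}\,ds\Bigr\rVert\le e^{-\gamma}\frac B{|\xi|}\qquad\text{for }|\xi|\ge B.
\end{equation}
The property survives an increase of $B$, so $B$ can be taken to be a positive integer. Call $b:[1,\infty)\to[1,\infty)$ \emph{regular} if $b(x)/x$ is nondecreasing and $b(2x)/b(x)$ is bounded. A regular function satisfies $b(x)\ge x$ and grows at most polynomially.

\begin{lemma}\label{lem:path}
(a) For each $\gamma\ge1$ there is a path with bandwidth $B\lesssim\gamma$ at level $\gamma$.
(b) If $b$ is regular and $\sum_{j\ge1}1/b(j)<\infty$, there are a constant $C_b$ and one path that has bandwidth $C_b\,b(\gamma)$ at every level $\gamma\ge1$.
\end{lemma}

\begin{proof}
(a) \emph{A moving axis.} Let $n=\lceil C\gamma\rceil$ with $C$ a large absolute constant, and put
\[
P(s)=2\Pr\bigl\{\operatorname{Bin}\bigl(2n+1,\cos^2(\pi s/2)\bigr)>n\bigr\}-1.
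\]
This is a trigonometric polynomial in $\pi s$ of degree at most $2n+1$, and $|P|\le1$. By Hoeffding's inequality it is within $2e^{-n/4}$ of $1$ on $[0,\frac13]$ and of $-1$ on $[\frac23,1]$. The Fej\'er-Riesz theorem gives a trigonometric polynomial $P_1$ of degree at most $4n+2$ with $|P_1|^2=1-P^2$. The unit vector $\bw=(\operatorname{Re}P_1,\operatorname{Im}P_1,P)^\T$ is then within $2e^{-n/8}$ of $\be_3$ on $[0,\frac13]$ and of $-\be_3$ on $[\frac23,1]$.

Let $\operatorname{Rot}(\bw)$ be the rotation through $\pi/8$ about $\bw$, and put $\bO_0(s)=\operatorname{Rot}(\be_3)\operatorname{Rot}(\bw(s))$. Rodrigues' formula is quadratic in $\bw$, so $\bO_0$ is a trigonometric polynomial with frequencies at most $\pi(8n+4)\le40n$. Bernstein's inequality gives $\norm{\bO_0^{(j)}}\lesssim n^j$ for $j\le3$. On $[0,\frac13]$ and on $[\frac23,1]$ the matrix $\bO_0$ is within $O(e^{-n/8})$ of the prescribed end value. On each of these intervals the Landau-Kolmogorov inequality
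\[
\norm{g'}_\infty+\norm{g''}_\infty\lesssim\norm g_\infty+\norm g_\infty^{1/3}\norm{g'''}_\infty^{2/3}
\]
shows that $\bO_0'$ and $\bO_0''$ are $O(n^2e^{-n/24})$.

\emph{The end values.} Put $\bO(s)=\bO_0(s)\exp((1-s)\bm X_0+s\bm X_1)$, with skew-symmetric $\bm X_0,\bm X_1$ of norm $O(e^{-n/8})$ chosen to make both end values exact. This is a path, and $\bO-\bO_0$ is $O(n^2e^{-n/8})$ in $C^2[0,1]$.

\emph{The bandwidth.} Let $\psi$ be the indicator of $[\frac16,\frac56]$ convolved with $n$ uniform probability densities on $[-\frac1{6n},\frac1{6n}]$. It is supported in $[0,1]$, equals one on $[\frac13,\frac23]$ and has total variation $2$. Its Fourier transform is at most $(6n/|\xi|)^n$ in modulus. The function $\bO'1_{[0,1]}-\psi\bO_0'$ has total variation $O(n^2e^{-n/24})$ on $\R$, so its Fourier transform is $O(n^2e^{-n/24}/|\xi|)$. The function $\bO_0'$ is a sum of $O(n)$ exponentials with coefficients $O(n)$, so for $|\xi|\ge80n$ the Fourier transform of $\psi\bO_0'$ is $O(n^2(12n/|\xi|)^n)$. For large $C$ these two bounds give~\eqref{eq:band} with $B=80n$.

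(b) Let $Z=\sum_j1/b(j)$, and let $\Theta$ be the distribution function of a sum of independent variables uniform on $[0,1/(Zb(j))]$, $j\ge1$. It is smooth, vanishes for $s\le0$ and equals one for $s\ge1$. Each derivative turns one convolution into a difference quotient, so for $j\le n$
\[
\norm{\Theta^{(j)}}_\infty\le\prod_{k\le j}2Zb(k)\le j!\,\bigl(2Zb(n)/n\bigr)^j.
\]
Let $\bO(s)$ be the rotation about $\be_3$ through $\pi(1-\Theta(s))/4$, and put $h=e^{i\pi(1-\Theta)/4}$. To compute $h^{(n)}(s)$ we may replace $\Theta$ by its Taylor polynomial of degree $n$ at $s$. That polynomial stays within $1$ of $\Theta(s)$ on the complex disk of radius $n/(4Zb(n))$ about $s$, so Cauchy's estimate gives $|h^{(n)}|\le3(4Zb(n))^n$. Put $B=4eZb(n)$. After $n-1\ge1$ integrations by parts, the Fourier transform of $h'$ is at most $3Be^{-n}B/|\xi|$ for $|\xi|\ge B$. Since $b$ grows polynomially, \eqref{eq:band} holds for $n=\lceil C\gamma\rceil$ with $C$ depending only on $b$. By regularity $b(n)$ is then at most a constant times $b(\gamma)$.
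\end{proof}

Part (b) is the usual planar window, built from the standard non-quasianalytic cutoff~\cite[Sec.~1.3]{hormander}. The spectral factorization of a binomial half-band polynomial in part (a) is the device of Daubechies~\cite{daubechies}. The factor is complex, and its phase is not under control. With a third coordinate the phase only enters the direction of the axis $\bw$, and it becomes irrelevant at both ends, where $\bw$ is close to $\pm\be_3$.

\subsection{The Transform}

Place the samples at $t=\frac12,\frac32,\dots,M-\frac12$. For $M\ge3$ let $2^h$ be the largest power of two not above $M/3$, and cut $[0,M]$ into blocks at
\[
1,\ 2,\ 4,\ \dots,\ 2^h,\ M-2^h,\ \dots,\ M-2,\ M-1.
\]
For $M\le2$ use blocks of length one. Each octave contains a bounded number of block lengths. On a block $(a,a')$ of length $N$ take the DCT-IV basis
\[
\varphi_k(t)=\sqrt{2/N}\cos\bigl(\omega_k(t-a)\bigr),\qquad\omega_k=\pi(k+\tfrac12)/N,\quad0\le k<N.
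\]
At each cut $a$ put $\varepsilon_a=\lfloor\min\{a,M-a\}/8\rfloor$. For $s=\frac12,\dots,\varepsilon_a-\frac12$, apply $\bO(s/\varepsilon_a)$ to the samples at
\[
(a+s,\ \ a-s,\ \ a+\varepsilon_a+s).
\]
At either end of a block of length $N$ we have $\varepsilon_a\le N/4$, and also $\varepsilon_a\ge N/64$ when $N\ge64$. So all the triples are disjoint, and the rotations form an orthogonal matrix. Let $\bU_{\bO}$ be this matrix times the block diagonal matrix of the DCT-IV bases.

The transform $\bU_{\bO}$ is exactly orthogonal. Once its $O(M)$ rotation entries are tabulated, it and its transpose are applied by fast cosine transforms in $O(M\log M)$ operations, with a constant that does not depend on the path. The columns that come from a block of length $N$ are supported on a common set of at most $2N$ samples.

\begin{lemma}\label{lem:local}
Let $\bO$ have bandwidth $B$ at level $\gamma$, and let $\bu_k$ be the column with frequency $\omega_k$ from a block of length $N\ge64$. If $\omega\in[0,\pi]$ and $d=|\omega-\omega_k|\ge64B/N$, then $\rho_k(\omega)\lesssim e^{-2\gamma}B^2/(N^3d^4)$.
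\end{lemma}

\begin{proof}
Extend $\varphi=\varphi_k$ to $\R$ as a sinusoid. It is even about $a$ and odd about $a'$. Write $\varepsilon=\varepsilon_a$ and $\varepsilon'=\varepsilon_{a'}$. With the entries of $\bO$ taken at $s/\varepsilon$ in the left column and at $s/\varepsilon'$ in the right one,
\begin{align*}
u_k(a-s)&=O_{21}\varphi(a-s)+O_{23}\varphi(a-s-\varepsilon),&u_k(a'-s)&=O_{22}\varphi(a'-s),\\
u_k(a+s)&=O_{11}\varphi(a+s)+O_{13}\varphi(a+s+\varepsilon),&u_k(a'+s)&=-O_{12}\varphi(a'+s),\\
u_k(a+\varepsilon+s)&=O_{33}\varphi(a+\varepsilon+s)+O_{31}\varphi(a+s),&u_k(a'+\varepsilon'+s)&=-O_{32}\varphi(a'+s).
\end{align*}
On the rest of the block $u_k=\varphi$, and elsewhere $u_k=0$. So $u_k$ is a sum of five terms, each an envelope $g(t)$ times a translate of $\varphi$.

The envelope of $\varphi$ itself runs through $O_{21}$, $O_{11}$, $O_{33}$, $1$, $O_{22}$ and $-O_{12}$, and the end values of the path make it continuous on $\R$. The other four envelopes are single entries that vanish at $0$ and at $1$. Each envelope is therefore continuous with compact support. Its derivative is a sum of at most five shifted or reflected copies of entries of $\pm\varepsilon^{-1}\bO'(t/\varepsilon)$, or of the same with $\varepsilon'$. By~\eqref{eq:band}, the Fourier transform of $g$ is $O(e^{-\gamma}B/(N\xi^2))$ for $|\xi|\ge64B/N$. Both $\omega-\omega_k$ and $\omega+\omega_k$ are at distance at least $d$ from $2\pi\mathbb Z$, so Poisson summation gives $|\hat u_k(e^{i\omega})|\lesssim N^{-1/2}e^{-\gamma}B/(Nd^2)$.
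\end{proof}

\section{The Minimax Loss}\label{sec:upper}

By Lemma~\ref{lem:basic}(a), the loss of $\bU_{\bO}$ is at most a sum of Jensen gaps over frequency bands of all widths. The next lemma, a localized inequality of Lebedev-Milin type~\cite[Ch.~5]{duren}, limits the number of widths at which a given part of the energy $\sigma$ is felt. For an interval $I\subset[0,\pi]$ and $q\ge1$ put
\[
Q(I)=\avg_{I\times I}\bigl(\cosh(f(x)-f(y))-1\bigr),\qquad
\cE_q(I)=\iint_{I\times I}\min\Bigl\{1,\,q\sqrt{|x-y|/|I|}\Bigr\}\,d\sigma.
\]

\begin{lemma}\label{lem:exp}
There is an absolute constant $C_0\ge1$ with the following property. Let $\ell\ge1$, $\min\{E(S),\log K(S)\}\le\ell$ and $\kappa=2^{\lceil C_0\ell\rceil}$. Then every interval $I\subset[0,\pi]$ satisfies
\[
Q(I)\le\kappa\min\{1,\cE_1(I)\},\qquad\log(1+Q(I))\le8\,\cE_\kappa(I).
\]
\end{lemma}

\begin{proof}
\emph{Haar coefficients.} Let $f_I=\avg_If$, and expand $f-f_I=\sum_Ja_Jh_J$ over the dyadic subintervals $J$ of $I$, where $h_J=\pm1$ on the halves $J_\pm$. By the Cauchy-Schwarz inequality,
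\[
a_J^2\le\iint_{J_-\times J_+}\bigl(|x-y|/|J|\bigr)^2\,d\sigma.
\]
The sets $J_-\times J_+$ are disjoint, and $|x-y|\le|J|$ on them. Hence $\sum_Ja_J^2\lesssim E(S)$ by Lemma~\ref{lem:basic}(b), and
\begin{equation}\label{eq:haar}
\sum_Ja_J^2\min\bigl\{1,\,q\sqrt{|J|/|I|}\bigr\}\le\cE_q(I).
\end{equation}

\emph{Exponential moments.} A Haar series $g$ whose squared coefficients sum to $s^2$ satisfies $\avg_Ie^{\beta g}\le e^{\beta^2s^2/2}$ for real $\beta$. This follows by integrating one generation at a time, with $\cosh x\le e^{x^2/2}$, and then applying Fatou's lemma. If $E(S)\le\ell$, we obtain $\avg_Ie^{8|f-f_I|}\le e^{O(\ell)}$. The same bound is immediate if $\log K(S)\le\ell$.

Paley's inequality for the square function in $L^4$~\cite{burkholder} gives
\[
\bigl(\avg_I(f-f_I)^4\bigr)^{1/2}\lesssim\Bigl(\avg_I\Bigl(\sum_Ja_J^21_J\Bigr)^2\Bigr)^{1/2}\le\sum_Ja_J^2\sqrt{|J|/|I|}.
\]
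Combine the two estimates with $\cosh4v-1\le8v^2e^{4|v|}$ and the Cauchy-Schwarz inequality. For $C_0$ large, every interval then satisfies
\begin{equation}\label{eq:Y}
Y(I):=\avg_I\bigl(\cosh4(f-f_I)-1\bigr)\le\kappa\min\Bigl\{1,\sum_Ja_J^2\sqrt{|J|/|I|}\Bigr\}.
\end{equation}
By convexity $\cosh(v\pm v')\le\frac12(\cosh2v+\cosh2v')$. So $1+Q(I)\le\avg_I\cosh2(f-f_I)\le1+Y(I)$, and the first assertion follows from~\eqref{eq:haar} and~\eqref{eq:Y}.

\emph{Coarse and fine parts.} Write $f-f_I=g+v$, where $g$ holds the terms with $|J|>|I|/\kappa$, and let $s^2$ be the sum of their squared coefficients. Then $\avg_I\cosh4g\le e^{8s^2}$. On each of the $\kappa$ dyadic subintervals $I'$ of length $|I|/\kappa$ we have $v=f-f_{I'}$. Applying~\eqref{eq:Y} to these intervals gives
\[
\avg_I(\cosh4v-1)=\frac1\kappa\sum_{I'}Y(I')\le\sum_{|J|\le|I|/\kappa}a_J^2\sqrt{\kappa|J|/|I|}=:\delta.
\]
By convexity again, $1+Q(I)\le\frac12(e^{8s^2}+1+\delta)\le e^{8s^2+\delta}$. Finally $s^2+\delta\le\cE_\kappa(I)$ by~\eqref{eq:haar}.
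\end{proof}

\begin{theorem}\label{thm:upper}
Let $1\le\ell\le E$, and let $\bO$ have bandwidth $B\ge\ell$ at level $\gamma=C_0\ell$. If $E(S)\le E$ and $\min\{E(S),\log K(S)\}\le\ell$, then for every $M$
\begin{equation}\label{eq:upper}
\loss(\bU_{\bO},S)\lesssim\min\bigl\{M\ell,\ \ BE\log(2+M/E),\ \ BE\ell\bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
We bound $\sum_k\gap(\mu_k)$. If $G$ is a set of columns and $\mu_G$ is the mean of their measures, concavity gives $\sum_{k\in G}\gap(\mu_k)\le|G|\gap(\mu_G)$. Jensen's inequality $-\int f\,d\mu\le\log\int e^{-f}d\mu$ gives
\begin{equation}\label{eq:cosh}
\gap(\mu)\le\log\Bigl(1+\iint\bigl(\cosh(f(x)-f(y))-1\bigr)\,d\mu\,d\mu\Bigr).
\end{equation}

\emph{Short blocks.} The blocks of length below $64B$ hold $n_0\lesssim B$ columns, supported on at most $2n_0$ samples. By Bessel's inequality the mean of their measures has density at most $2/\pi$. By~\eqref{eq:cosh} and Lemma~\ref{lem:exp}, their gaps sum to at most $n_0\log(1+4\kappa)\lesssim n_0\ell$.

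\emph{One run in a long block.} In a block of length $N\ge64B$ put $W=B/N$, and split the frequencies into runs of between $B$ and $2B$ consecutive indices. For a run $G$ with first frequency $x_G$ let
\[
I_j=\{x\in[0,\pi]:|x-x_G|\le128\cdot2^jW\},\qquad j=0,1,\dots,
\]
stopping at the first $j$ with $I_j=[0,\pi]$. Then $|I_j|\asymp2^jW$. Bessel's inequality bounds the density of $\mu_G$ by $2N/(\pi B)\le1/W$ everywhere. The frequencies of the run lie within $2\pi W$ of $x_G$, so by Lemma~\ref{lem:local} the density is $O(e^{-2\gamma}16^{-j}/W)$ outside $I_{j-1}$, for $j\ge1$.

The density of $\mu_G\times\mu_G$ is therefore $O(|I_0|^{-2})$ on $I_0^2$ and $O(e^{-2\gamma}4^{-j}|I_j|^{-2})$ on $I_j^2\setminus I_{j-1}^2$. From~\eqref{eq:cosh},
\[
\gap(\mu_G)\lesssim\log(1+Q(I_0))+e^{-2\gamma}\sum_{j\ge1}4^{-j}Q(I_j).
\]
Since $e^{2\gamma}\ge\kappa$, Lemma~\ref{lem:exp} gives the two bounds
\begin{equation}\label{eq:run}
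\gap(\mu_G)\lesssim\ell,\qquad\gap(\mu_G)\lesssim\cE_\kappa(I_0)+\sum_{j\ge1}4^{-j}\cE_1(I_j).
\end{equation}

\emph{The sum over runs and blocks.} Fix $(x,y)$ and a long block, and put $\tau=|x-y|/W$. The points $x_G$ of the block are at least $\pi W$ apart. So $(x,y)\in I_j^2$ for $O(2^j)$ runs, and only when $\tau\le256\cdot2^j$. When the second bound in~\eqref{eq:run} is summed over the block, the weight of $d\sigma$ at $(x,y)$ is thus at most a constant times
\[
\min\{1,\kappa\sqrt\tau\}\,1_{\tau\le256}+\sum_{j\ge1}2^{-j}\sqrt{2^{-j}\tau}\;1_{\tau\le256\cdot2^j}.
\]
For one block this is $O(1)$. Over all long blocks it sums to $O(\log\kappa)=O(\ell)$, because $\tau$ is proportional to $N$ and each octave contains a bounded number of block lengths. By Lemma~\ref{lem:basic}(b), the gaps of the columns of any $n$ long blocks therefore sum to $O(BE\min\{n,\ell\})$.

\emph{The three bounds.} The last estimate and that for the short blocks give $BE\ell$. The first bound in~\eqref{eq:run} and the estimate for the short blocks give $M\ell$. For the middle bound, the short blocks contribute $O(B\ell)$. The long blocks with $N\le E$ hold $O(E)$ columns and contribute $O(E\ell)$. Both amounts are $O(BE)$, and $O(\log(2+M/E))$ long blocks remain.
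\end{proof}

The two bounds meet. Put
\[
\Lambda(M,E,\ell)=E\,\ell\,\log\bigl(1+\min\{e^\ell,M/E\}\bigr).
\]

\begin{theorem}\label{thm:minimax}
There are absolute constants $M_0$ and $\ell_0$ such that the following hold for $M\ge M_0$.

(a) [no model] If $E<\infty$, $K\le\infty$ and $\ell=\min\{E,\log K\}\ge\ell_0$, then
\[
\loss^*(M,\cS(E,K))\asymp\Lambda(M,E,\ell).
\]
In particular $\loss^*(M,\cS(E,\infty))\asymp E^3$ for $E\ge\ell_0$ and $M\ge e^E$.

(b) [rational spectra] If $p\ge2$ and $\ell=\log K\ge\ell_0$, then
\[
\loss^*(M,\mathrm{AR}(p,K))\asymp\loss^*(M,\mathrm{ARMA}(p,K))\asymp\Lambda(M,p\ell,\ell).
\]
This is~\eqref{eq:law}, and it has the order $p\log^3\!K$ for $M\ge pK$.

In both parts the order is attained by an orthogonal transform $\bU_{\bO}$ that depends only on $M$ and $\ell$.
\end{theorem}

\begin{proof}
In part (b) put $E=p\ell$.

\emph{Upper bounds.} Take the path of Lemma~\ref{lem:path}(a) at level $C_0\ell$, with $B\ge\ell$ and $B\asymp\ell$. The three terms of~\eqref{eq:upper} are $O(\Lambda)$ in the ranges $M\le E$, $E\le M\le Ee^\ell$ and $M\ge Ee^\ell$, respectively. Lemma~\ref{lem:basic}(c) carries the bound to part (b).

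\emph{Lower bounds.} Take an integer $M_0\ge5120/\log2$ and put $\lambda=\ell/5$. Choose $\ell_0$ so large that $\lambda\ge M_0$ and $T\ge\lambda e^{\lambda/40}$. Let
\[
m_1=\max\{1,\lfloor E/2\ell\rfloor\},\qquad m=\min\{m_1,\lfloor M/M_0\rfloor\}.
\]
By~\eqref{eq:family}, $S_{\theta,m}\in\cS(E,K)$ for all $\theta$. In part (b) we have $2m\le p$, so $S_{\theta,m}\in\mathrm{AR}(p,K)$. In Theorem~\ref{thm:lower} we have $n\ge M_0$, and hence
\[
\lambda\log(1+n/\lambda)\ge\min\{n,\lambda\}\log2\ge M_0\log2\ge5120.
\]
The right side of~\eqref{eq:lower} is therefore at least $m\lambda^2\log(1+n/\lambda)/1024$. If $m=m_1$, then $m\lambda^2\asymp E\ell$ and $n/\lambda\ge\min\{M/E,e^{\ell/200}\}$, so this is $\gtrsim\Lambda$. If $m=\lfloor M/M_0\rfloor$, it is $\gtrsim m\lambda M_0\gtrsim M\ell\ge\Lambda$.
\end{proof}

The three logarithms in $p\log^3\!K$ have separate origins. Leakage from a resonance raises the variance of a coefficient by a power of $K$, at a cost of order $\log K$. In each block it reaches on the order of $\log K$ coefficients before it falls below the spectral floor. This is repeated at on the order of $\log K$ dyadic distances from the end of the window. Theorem~\ref{thm:lower} shows that no transform improves on the product of the three.

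\begin{remark}\label{rem:rates}
For orthogonal transforms the upper bounds are not confined to high resolution. At water level $D$, a Gaussian coefficient of variance $x$ that is coded at its rate-distortion function has Lagrangian cost $\phi(x)/2$. Here $\phi(x)=1+\log(x/D)$ for $x\ge D$ and $\phi(x)=x/D$ otherwise. The function $\log x-\phi(x)$ is concave, and the eigenvalues of $\bR$ majorize the coefficient variances. So the excess Lagrangian cost over the KLT is at most $\loss/2$ for every $D$.
\end{remark}

\section{One Transform for All Sources}\label{sec:test}

The transform of Theorem~\ref{thm:minimax} does not use the order or the poles, but it is tuned to $\ell$. We now allow dependence on $M$ alone.

\begin{theorem}\label{thm:test}
Let $b$ be regular. The following statements are equivalent.

(i) There are orthogonal transforms $\bU_M$, $M\ge1$, and a constant $C$ such that $\loss(\bU_M,S)\le CE^2b(E)$ for all $M$, all $E\ge1$ and all $S$ with $E(S)\le E$.

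(ii) $\sum_{j\ge1}1/b(j)<\infty$.

Under (ii) one can take $\bU_M=\bU_{\bO}$ for a single path. The same transforms then have loss $O(p\log^2\!K\;b(\log K))$ on $\mathrm{ARMA}(p,K)$ for all $p\ge1$ and $K\ge e$, with a constant depending only on $b$.
\end{theorem}

\begin{proof}
Under (ii), apply Theorem~\ref{thm:upper} to the path of Lemma~\ref{lem:path}(b). The choice $\ell=E$ gives (i), and the choice $\ell=\log K$, $E=p\ell$ gives the last statement.

Conversely, assume (i). Implied constants may now depend on $b$ and $C$, and on nothing else. Let $x_k$ be a median of $\mu_k$, and put
\[
Z_k(\ell)=\{x\in[0,\pi]:|x-x_k|\,\rho_k(x)\ge e^{-\ell}\}.
\]

\emph{Step 1: the level sets are small.} We show that for $\ell\ge3$
\begin{equation}\label{eq:levels}
\sum_k|Z_k(\ell)|\lesssim b(\ell)(\ell+\log M).
\end{equation}
For $\theta\in[-\pi,2\pi]$ and $0<w\le\pi$, take the even spectrum with
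\[
f(x)=8\min\bigl\{\ell,\log_+(w/|x-\theta|)\bigr\},\qquad0\le x\le\pi.
\]
It has $E(S)\lesssim\ell$. Indeed, by symmetry it is enough to integrate $d\sigma$ over $x,y>\theta$ on the real line. The substitution $x-\theta=we^{-s}$, $y-\theta=we^{-s'}$ turns $dx\,dy/(x-y)^2$ into $ds\,ds'/(4\sinh^2\frac{s-s'}2)$. The numerator is at most $64(s-s')^2$, and it vanishes unless the interval between $s$ and $s'$ meets $[0,\ell]$. By (i) and Lemma~\ref{lem:basic}, it follows that $\sum_k\gap(\mu_k)\lesssim\ell^2b(\ell)$.

If $|\theta-x_k|\ge w$, then $f$ is supported on one side of the median, so $a=\int f\,d\mu_k\le4\ell$. On $I=[\theta-we^{-\ell},\theta+we^{-\ell}]$ we then have $f-a\ge4\ell$. With $\rho_k$ extended by zero,
\[
e^{\gap(\mu_k)}=1+\int\bigl(e^{f-a}-1-(f-a)\bigr)\,d\mu_k\ge1+\tfrac12e^{4\ell}\mu_k(I)=1+we^{3\ell}\avg_I\rho_k.
\]
Take logarithms, use concavity, integrate over $\theta$ and sum over $k$. The result is
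\begin{equation}\label{eq:oneW}
\sum_k\int_{|x-x_k|\ge2w}\log\bigl(1+we^{3\ell}\rho_k(x)\bigr)\,dx\lesssim\ell^2b(\ell).
\end{equation}
Let $x\in Z_k(\ell)$ and $d=|x-x_k|$. Since $\rho_k\le M$, we have $d\ge e^{-\ell}/M$. At least $\ell/2$ integer powers of two $w$ lie in $[de^{-\ell},d/2]$, and for each of them the integrand at $x$ is at least $\ell$. Summing~\eqref{eq:oneW} over the $O(\ell+\log M)$ powers of two in $[e^{-2\ell}/M,\pi]$ proves~\eqref{eq:levels}.

\emph{Step 2: the choice of levels.} Suppose that (ii) fails. Fix $\Gamma_0\ge3$, and take an integer $\ell_1$ that is large in terms of $\Gamma_0$ and $b$. Choose $n$ with
\[
\Gamma:=\sum_{\ell=\ell_1}^n\frac1{b(\ell)}\in[\Gamma_0,\Gamma_0+1].
\]
Then $n\ge2\ell_1$, because $b(\ell)\ge\ell$. Let $M=\lfloor e^{\alpha n}\rfloor$, where the absolute constant $\alpha\in(0,\frac14]$ is fixed in Step 3. By~\eqref{eq:levels},
\begin{equation}\label{eq:Ysum}
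Y_k:=\frac1{\Gamma^2}\sum_{\ell=\ell_1}^n\frac{|Z_k(\ell)|}{b(\ell)^2}\qquad\text{satisfies}\qquad\sum_kY_k\lesssim\frac n\Gamma.
\end{equation}

\emph{Step 3: small level sets keep a vector away from the end.} Let $t_0=\Gamma^2b(n)^2+2$. We show that for integers $t$ with $t_0\le t\le M$,
\begin{equation}\label{eq:mass}
\sum_{0\le s<t}u_k(s)^2\lesssim(tY_k)^2+1/M.
\end{equation}
Put $\tau=tY_k$. We may assume that $\tau$ is below a small absolute constant. The sets $\Omega_\ell=\{x\in[0,\pi]:\rho_k(x)>te^{-\ell}\}$ increase with $\ell$ and lie in $Z_k(\ell)\cup\{|x-x_k|<1/t\}$. So for $\ell_1\le\ell\le n$,
\begin{equation}\label{eq:omega}
t|\Omega_\ell|\le t|Z_k(\ell)|+2\le\tau\Gamma^2b(\ell)^2+2,
\end{equation}
and in particular $|\Omega_\ell|\le1$. Let $g$ be the bounded outer function with
\[
\log|g(e^{i\omega})|^2=\tfrac12\,\#\{\ell\in[\ell_1,n]:|\omega|\notin\Omega_\ell\}.
\]
On $\Omega_{\ell_1}$ we have $|g|=1$. On $\Omega_\ell\setminus\Omega_{\ell-1}$ we have $\rho_k|g|^2\le te^{1-\ell/2}$, and off $\Omega_n$ we have $\rho_k|g|^2\le te^{-n/2}$. Since $\ell_1$ is large,
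\[
\norm{g\hat u_k}_{H^2}^2\le1+\sum_{\ell>\ell_1}\bigl(\Gamma^2b(\ell)^2+2\bigr)e^{1-\ell/2}+\pi Me^{-n/2}\le2.
\]

At radius $1-1/t$ the Poisson kernel decreases with the angle $\omega\in[0,\pi]$ and is at least $t/(1+t^2\omega^2)$. The harmonic measure of the complement of $\Omega_\ell\cup(-\Omega_\ell)$, seen from any point of that radius, is therefore at least
\[
\frac1\pi\int_{|\Omega_\ell|}^{\pi}\frac{t\,d\omega}{1+t^2\omega^2}\gtrsim\frac1{1+t|\Omega_\ell|}.
\]
So there is an absolute constant $c>0$ such that, on $|z|=1-1/t$,
\[
\log|g(z)|^2\ge c\,\Xi,\qquad\Xi=\sum_{\ell=\ell_1}^n\frac1{3+t|Z_k(\ell)|}.
\]
Parseval's identity on that circle now bounds the left side of~\eqref{eq:mass} by $O(e^{-c\Xi})$.

It remains to bound $\Xi$ from below. The Cauchy-Schwarz inequality gives
\[
\Gamma^2\le\Xi\sum_{\ell=\ell_1}^n\frac{3+t|Z_k(\ell)|}{b(\ell)^2}\le\Xi\Bigl(\frac3{\ell_1-1}+\Gamma^2\tau\Bigr),
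\]
and hence $\Xi\ge\frac12\min\{1/\tau,\ell_1\}$. Put $j=(16/c)\log(1/\tau)$, with $j=\infty$ if $\tau=0$. If $j\le2\ell_1$, then $\Xi\ge j/4$, because $1/\tau\ge j/2$ for small $\tau$. If $j>2\ell_1$, then $\tau\Gamma^2b(\ell)^2\le1$ for all $\ell\le j$, because $\tau=e^{-cj/16}$, $b$ grows polynomially and $\ell_1$ is large. By~\eqref{eq:omega}, each level up to $\min\{j,n\}$ then contributes at least $\frac14$, so $\Xi\ge\min\{j,n\}/8$. In both cases $e^{-c\Xi}\le\tau^2+e^{-cn/8}$. This is~\eqref{eq:mass} with $\alpha=\min\{\frac14,c/8\}$.

\emph{Step 4: completeness.} The rows of $\bU_M$ have unit norm, so the left side of~\eqref{eq:mass} sums over $k$ to $t$. Each term of that sum is also at most one. Dividing by $t$ gives
\[
1\lesssim\sum_k\min\{1/t,\,tY_k^2\}+1/t.
\]
Sum over the powers of two $t\in[t_0,M]$. Since $\log t_0=O(\log n+\log\Gamma)$, there are at least $\alpha n/2$ of them. For each $k$ the minima sum to $O(Y_k)$, so~\eqref{eq:Ysum} gives $n\lesssim n/\Gamma+1$. The constant does not depend on $\Gamma_0$ or $\ell_1$. This is false when $\Gamma_0$ and then $\ell_1$ are taken large.
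\end{proof}

The series in (ii) is that of Ingham's theorem on the Fourier decay of a single compactly supported function~\cite{ingham}. Here no decay is assumed of any basis vector, and the vectors need not be localized or related to one another. The condition comes from the coding loss and completeness alone. Other uncertainty principles for orthonormal systems are given in~\cite{jaming,malinnikova}.

\section{The Trigonometric Transforms and Image Blocks}\label{sec:cosine}

Call an orthogonal transform \emph{flat} if its entries have modulus at most $2/\sqrt M$. For $M\ge2$ the sixteen cosine and sine transforms are flat, as are the Hartley, real Fourier and Walsh-Hadamard transforms.

\begin{corollary}\label{cor:flat}
Let $\bU$ be flat, let $p\ge2$, and let $M$, $K$ and $E$ exceed suitable absolute constants.

(a) The worst-case loss of $\bU$ is $\gtrsim pK^{1/5}$ on $\mathrm{AR}(p,K)$ if $M\ge2pK^{1/5}$. It is $\gtrsim e^{E/5}$ on $\cS(E,\infty)$ if $M\ge4e^{E/5}$.

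(b) On the AR sources of order at most $p$ whose poles have modulus at most $1-1/M$, the worst-case loss of $\bU$ is $\gtrsim M$. A transform $\bU_{\bO}$ depending only on $M$ and $p$ has loss $\lesssim p^3\log^3\!M$ on all of them.
\end{corollary}

\begin{proof}
Let $m\le M$. The first piece $\bv_0$ of each column has $\norm{\bv_0}^2\le4m/M$, and these squared norms sum to $m$. The first assertion of Lemma~\ref{lem:pointwise}, the concavity of the logarithm and~\eqref{eq:family} give
\[
\avg_\theta\loss(\bU,S_{\theta,m})\ge\frac M4\log\Bigl(1+\frac{4Am}M\Bigr)-5m\lambda.
\]
For (a) take $A=K^{1/5}$ and $m=\lfloor p/2\rfloor$, or $A=e^{E/5}$ and $m=1$. Then $4Am\le M$, and the right side is at least $m(A\log2-5\lambda)$. For (b) take $m=1$ and $r=1-1/M$, so that $M/32\le A\le M/4$. The sources in (b) have dynamic range at most $(2M)^{2p}$, so the upper bound is a case of Theorem~\ref{thm:minimax}(b).
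\end{proof}

The classical asymptotic optimality of the trigonometric transforms is thus not uniform over the poles, even at order two. A fixed fast transform can restore uniformity, at each order, for all poles at distance at least $1/M$ from the circle.

\begin{corollary}\label{cor:images}
Consider $M\times M$ blocks with separable covariance $\bR_{\mathrm v}\otimes\bR_{\mathrm h}$, where both factors come from one of the classes of Theorem~\ref{thm:minimax}, under the hypotheses of that theorem. The minimax loss over all invertible transforms of the block, separable or not, has the order $M\Lambda$. That order is attained by $\bU_{\bO}\otimes\bU_{\bO}$.
\end{corollary}

\begin{proof}
The loss of a tensor product is $M$ times the sum of the two one-dimensional losses~\cite[Thm.~3(d)]{thornton}. For the lower bound take $\bR_{\mathrm h}=\bI$ and let $\bR_{\mathrm v}$ have the spectrum $S_{\theta,m}$. Proposition~\ref{prop:diagonal} applies with pieces $\bv_j\in\R^{mM}$. The proof of Theorem~\ref{thm:lower}, with $\bD\otimes\bI$ in place of $\bD$, then gives $M$ times the bound~\eqref{eq:lower}.
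\end{proof}

\section{Conclusion}

For autoregressive and ARMA sources of order $p\ge2$, the loss that no fixed transform can avoid is given by~\eqref{eq:law} up to constant factors, once the window length and the dynamic range exceed absolute constants. Without a model, the loss on long windows is cubic in a large bound on the information shared by past and future. Interleaved second-order resonances force this loss on every invertible transform, and a local cosine basis joined by rotations of three samples attains it in $O(M\log M)$ operations. The worst-case loss of the trigonometric transforms on long windows is at least exponential in the same information. An orthogonal transform that is tuned to nothing but the window length pays a further factor, and Theorem~\ref{thm:test} determines exactly which regular factors are possible.

These are statements about orders of growth. The constants in the proofs are large, and nothing is claimed about an advantage at the block size $8$ of image coding or for first-order sources. The leading constant of the minimax loss remains open. So does the minimax loss of a coder that may choose among a finite catalog of transforms.

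\begin{thebibliography}{99}
\bibitem{ahmed} N. Ahmed, T. Natarajan, and K. R. Rao, ``Discrete cosine transform,'' \emph{IEEE Trans. Comput.}, vol. C-23, pp. 90--93, 1974.
\bibitem{goyal} V. K. Goyal, ``Theoretical foundations of transform coding,'' \emph{IEEE Signal Process. Mag.}, vol. 18, no. 5, pp. 9--21, 2001.
\bibitem{clarke} R. J. Clarke, ``Relation between the Karhunen-Lo\`eve and cosine transforms,'' \emph{IEE Proc. F}, vol. 128, pp. 359--360, 1981.
\bibitem{pearl} J. Pearl, ``On coding and filtering stationary signals by discrete Fourier transforms,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, pp. 229--232, 1973.
\bibitem{pearlman} W. A. Pearlman, ``A limit on optimum performance degradation in fixed-rate coding of the discrete Fourier transform,'' \emph{IEEE Trans. Inf. Theory}, vol. 22, 1976.
\bibitem{yemini} Y. Yemini and J. Pearl, ``Asymptotic properties of discrete unitary transforms,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol. PAMI-1, pp. 366--371, 1979.
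\bibitem{unser} M. Unser, ``On the approximation of the discrete Karhunen-Lo\`eve transform for stationary processes,'' \emph{Signal Process.}, vol. 7, pp. 231--249, 1984.
\bibitem{thornton} M. A. Thornton, ``Karhunen-Lo\`eve transforms of autoregressive windows based on matched symmetry groups,'' arXiv:2611.11624, 2026.
\bibitem{reznik1} Y. A. Reznik, ``Exact fast factorizations of the AR(1) Karhunen-Lo\`eve transform,'' arXiv:2609.20221, 2026.
\bibitem{reznik2} Y. A. Reznik, ``The butterfly is universal: Symmetric folds of AR($p$) Karhunen-Lo\`eve transforms,'' arXiv:2612.17439, 2026.
\bibitem{princen} J. P. Princen and A. B. Bradley, ``Analysis/synthesis filter bank design based on time domain aliasing cancellation,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol. 34, pp. 1153--1161, 1986.
\bibitem{malvar} H. S. Malvar, ``Lapped transforms for efficient transform/subband coding,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol. 38, pp. 969--978, 1990.
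\bibitem{coifman} R. R. Coifman and Y. Meyer, ``Remarques sur l'analyse de Fourier \`a fen\^etre,'' \emph{C. R. Acad. Sci. Paris S\'er. I}, vol. 312, pp. 259--261, 1991.
\bibitem{israel} A. Israel, ``The eigenvalue distribution of time-frequency localization operators,'' arXiv:1502.04404, 2015.
\bibitem{mallat} S. Mallat, G. Papanicolaou, and Z. Zhang, ``Adaptive covariance estimation of locally stationary processes,'' \emph{Ann. Statist.}, vol. 26, pp. 1--47, 1998.
\bibitem{matviyenko} G. Matviyenko, ``Optimized local trigonometric bases,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 3, pp. 301--323, 1996.
\bibitem{lixie} L. Li and Z. Xie, ``Model selection and order determination for time series by information between the past and the future,'' \emph{J. Time Ser. Anal.}, vol. 17, pp. 65--84, 1996.
\bibitem{bessonov} R. Bessonov and S. Denisov, ``Zero sets, entropy, and pointwise asymptotics of orthogonal polynomials,'' \emph{J. Funct. Anal.}, vol. 280, 2021.
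\bibitem{simon} B. Simon, \emph{Orthogonal Polynomials on the Unit Circle}, Parts 1 and 2. Providence, RI: Amer. Math. Soc., 2005.
\bibitem{hormander} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}. Berlin: Springer, 1983.
\bibitem{daubechies} I. Daubechies, ``Orthonormal bases of compactly supported wavelets,'' \emph{Commun. Pure Appl. Math.}, vol. 41, pp. 909--996, 1988.
\bibitem{duren} P. L. Duren, \emph{Univalent Functions}. New York: Springer, 1983.
\bibitem{burkholder} D. L. Burkholder, ``Martingale transforms,'' \emph{Ann. Math. Statist.}, vol. 37, pp. 1494--1504, 1966.
\bibitem{ingham} A. E. Ingham, ``A note on Fourier transforms,'' \emph{J. London Math. Soc.}, vol. 9, pp. 29--32, 1934.
\bibitem{jaming} P. Jaming and A. M. Powell, ``Uncertainty principles for orthonormal sequences,'' \emph{J. Funct. Anal.}, vol. 243, pp. 611--630, 2007.
\bibitem{malinnikova} E. Malinnikova, ``Orthonormal sequences in $L^2(\R^d)$ and time frequency localization,'' \emph{J. Fourier Anal. Appl.}, vol. 16, pp. 983--1006, 2010.
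\end{thebibliography}

\end{document}
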